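\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Conditional Sequential Monte Carlo that learns its proposals:\\
stability and minimax simulation cost under bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard stability bounds for conditional Sequential Monte Carlo (cSMC) require a number of particles proportional to the time horizon $n$, and so of order $n^2$ simulated transitions. We construct a cSMC kernel that learns its proposal from its own particles during each sweep and remains exactly reversible. Assume that the likelihood of the future observations and the one-step importance weights vary with the state by at most a known factor. Suppose that a prior on proposals gives mass at least $e^{-H}$ to those within Kullback--Leibler divergence $D/n$ of the optimal proposal at every step and state. When tuned to $D$ and $H$, the kernel is uniformly ergodic with rate $1/2$, and in equilibrium a sweep simulates
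\[
O\bigl(n\min\{n,\,1+D+\sqrt H\}\bigr)
\]
transitions on average. The same cost gives an unbiased likelihood estimate with bounded relative variance. Neither forgetting of the past nor knowledge of normalising constants is needed. We prove that this order is optimal, in the worst case over models and proposal families, among all algorithms that build paths one step at a time. Cost here counts transitions of the model and excludes the work of sampling the proposal parameter.
\end{abstract}

\section{Introduction}

Particle Markov chain Monte Carlo \cite{ADH} is a standard approach to Bayesian inference in hidden Markov models (HMMs) and other sequential models. It comes in two main forms. Particle Metropolis--Hastings uses Sequential Monte Carlo (SMC) to estimate the likelihood without bias. Particle Gibbs updates the latent path by conditional SMC (cSMC), in which one particle is frozen to the current path. Both are valid for any number $N\ge2$ of particles, so the practical question is how much simulation makes them mix.

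For a fixed proposal this is well studied. After the coupling analysis of \cite{CS}, the papers \cite{ALV,LDM,DKP} showed under mixing conditions that $N$ proportional to the number $n$ of observations keeps the convergence rate of cSMC constant. The same scaling controls the relative variance of the likelihood estimate \cite{CDG}. One iteration then takes of order $n^2$ transitions. Backward sampling reduces the cost of mixing to $O(n\log n)$ for strongly mixing Markov models with tractable transition densities \cite{KLSV}. That result does not cover models which remember their past, and backward sampling does not change the likelihood estimate.

Kuhlenschmidt and Singh \cite{KS} obtained a bound of order $n/N$ by treating cSMC as a perturbation of SMC. They also proved that the two particle systems obey the same central limit theorem. This led them to suggest that the particles of cSMC could be used to adapt the proposals. The suggestion raises three questions. Can the adaptation be done without losing invariance, given that the particles depend on the frozen path? Can it remove the quadratic cost once the simulations spent on learning are counted? And what is the best that any such scheme can do?

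Many methods learn SMC proposals from particles, among them \cite{CMO,GGT,GJL,HBDD}, and \cite{NLB} does so with cSMC. We know of no bound for these methods on the total cost of learning and mixing as a function of $n$. The closest result comes from the study of language models. Golowich, Moitra and Rohatgi \cite{GMR} consider a target on a finite alphabet which belongs to a known finite class $\mathcal F$, and whose prefix probabilities can be queried up to a constant factor. They give an approximate sampler which trains as it explores and uses $\tilde O(n\sqrt{\log|\mathcal F|})$ queries. They also prove a lower bound $\tilde\Omega(\sqrt{\log|\mathcal F|})$ for $\log|\mathcal F|=O(n^4)$. Their sampler enumerates the class. They ask for other measures of complexity, and for algorithms which access the class only through an oracle.

\subsection{Contributions}

We answer the three questions under two assumptions, (A1) and (A2) below. The first is the bound of \cite{KS} on the ratio of the likelihoods of future observations. The second is a two-sided bound on the one-step importance weights. The user supplies a family of proposals and a prior on it. The family may be infinite and need not contain the optimal proposal.

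\begin{itemize}
\item We construct an adaptive cSMC kernel which is exactly reversible, with or without (A1) and (A2) (Theorem~\ref{thm:rev}).
\item Under (A1) and (A2) its ergodicity coefficient is $O(m/N)$, where $m$ is a number of time blocks chosen by the user (Theorem~\ref{thm:erg}). This holds for every prior. The quality of the proposals affects only the cost.
\item Suppose that the prior gives mass at least $e^{-H}$ to proposals whose worst one-step Kullback--Leibler error is at most $D/n$. With $m$ and $N$ chosen accordingly, an ergodicity coefficient $\varepsilon$ costs
\[
O\Bigl(n\Bigl\{\frac{1+D}{\varepsilon}+\sqrt{\frac H\varepsilon}\Bigr\}\Bigr)
\]
transitions per sweep, on average in equilibrium and with all learning included. The same holds for an unbiased likelihood estimate of relative variance $\varepsilon$ (Corollary~\ref{cor:main}). For a finite family containing the optimal proposal, rate $1/2$ is attained with a deterministic budget of $O(n(1+\sqrt H))$ from every reference path (Corollary~\ref{cor:cap}).
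\item At fixed small accuracy and for $H\ge1$, every algorithm that builds paths step by step needs of order $n\min\{n,D+\sqrt H\}$ transitions in the worst case (Theorem~\ref{thm:lower}). Our algorithm matches this up to a constant.
\end{itemize}

For example, a Lipschitz family with $p$ parameters that contains the optimal proposal needs $O(\sqrt{p\log n})$ particles per time step in place of $O(n)$. The constants are polynomial in the bound appearing in (A1) and (A2), but they are large. The work of drawing proposal parameters is not counted.

Several ingredients are borrowed. Nesting properly weighted samplers is due to \cite{NLS}, and depth-first splitting of paths appears in \cite{Gr}. Triggering resampling by the largest weight is studied in \cite{HR}, and the argument with two frozen paths is from \cite{ALV}. The learner combines posterior sampling \cite{Th} with the weighted majority rule \cite{LW}. Training at the points where a proposal fails, and the rate $n\sqrt{H}$ for finite well-specified classes, are from \cite{GMR}. The main new step is Lemma~\ref{lem:inf}: when a randomly drawn proposal fails, its particles usually refute a fixed fraction of all the proposals.

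Section~\ref{sec:def} defines the algorithms and Section~\ref{sec:cond} proves reversibility. Section~\ref{sec:erg} proves uniform ergodicity, and Section~\ref{sec:cost} bounds the cost. The lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:disc} compares the results with earlier ones and states their limits.

\section{Definitions and notation}\label{sec:def}

Let $\X$ be a measurable space with a $\sigma$-finite measure $dx$. For $1\le k\le n$ let $q_k(x_k\mid x_{1:k-1})$ be a transition density and $G_k(x_{1:k})$ a potential. Both may depend on the whole past. We assume that $g_k=q_kG_k$ is strictly positive. For $j\le k$ and $x\in\X^j$, define a measure on the extensions $z\in\X^k$ of $x$ by
\[
Q_{j,k}(x,dz)=\prod_{i=j+1}^k g_i(z_{1:i})\,dz_i .
\]
Let $p_k(x)$ be the total mass of $Q_{k,n}(x,\cdot)$, assumed finite. Thus $p_n=1$, and $Z=p_0$ is the normalising constant. The target and its transition densities are
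\[
\pi=\frac{Q_{0,n}}{Z},\qquad
\pi_k(x_k\mid x_{1:k-1})=\frac{g_k(x_{1:k})\,p_k(x_{1:k})}{p_{k-1}(x_{1:k-1})}.
\]
In an HMM, $\pi$ is the smoothing distribution, $Z$ is the likelihood, and $p_k$ is the likelihood of the observations after time $k$ given the state at time $k$.

A \emph{proposal family} consists of strictly positive, jointly measurable transition densities $r^\theta_k(x_k\mid x_{1:k-1})$, indexed by $\theta\in\Theta$. The importance weights are
\[
w_k^\theta=\frac{g_k}{r^\theta_k},\qquad
w^\theta_{j,k}(z)=\prod_{i=j+1}^k w_i^\theta(z_{1:i}).
\]
The optimal proposal is $r_k=\pi_k$. We fix a prior $\Pi_0$ on $\Theta$. A \emph{transition} consists of appending one state to one path and evaluating $g_k$ there. The \emph{cost} of a run is its number of transitions.

The algorithms have three integer parameters: a tolerance $\kappa\ge2$, a block length $1\le\ell\le n$, and a population size $N\ge2$. Put
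\[
B=200\kappa^8,\qquad m=\lceil n/\ell\rceil,\qquad t_b=\min\{b\ell,n\}\quad(0\le b\le m).
\]
A \emph{group} is a collection of $B$ extensions $U^1,\dots,U^B$ of a common prefix $x\in\X^j$. It \emph{refutes} $\theta$ at time $k$ if
\[
\max_a w^\theta_{j,k}(U^a)>4\kappa\,\min_a w^\theta_{j,k}(U^a).
\]
Once the values of $g_i$ along the paths are stored, this can be checked for any $\theta$ without further transitions.

The first algorithm carries a prefix to the end of a block. It draws a proposal and uses it until it is refuted, and then it splits.

\begin{algorithm}[Extension]\label{alg:ext}
The input is a prefix $x\in\X^j$, a time $t>j$ and a distribution $\Pi$ on $\Theta$.
\begin{enumerate}
\item Draw $\theta\sim\Pi$. Grow $B$ independent extensions $U^1,\dots,U^B$ of $x$ from $r^\theta$, in step. Stop at the first time $T$ at which the group refutes $\theta$, or at $T=t$ if this has not happened earlier. Put $w^a=w^\theta_{j,T}(U^a)$ and $\bar w=B^{-1}\sum_aw^a$.
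\item Let $R\subset\Theta$ be the set of parameters which the group refutes at some time $k\le T$. Halve $\Pi$ on $R$ and renormalise.
\item If $T=t$, draw $a$ with probability proportional to $w^a$. Set $Y=U^a$ and $W=\bar w$.
\item If $T<t$, the group \emph{splits}. For $s=1,\dots,4\kappa$ in turn, draw $a_s$ with probability proportional to $w^{a_s}$ and call this algorithm on $(U^{a_s},t,\Pi)$. The call returns a pair $(Y_s,W_s)$ and an updated $\Pi$, which is passed to the next call. Then draw $s$ with probability proportional to $W_s$ and set
\[
Y=Y_s,\qquad W=\frac{\bar w}{4\kappa}\sum_{s'=1}^{4\kappa}W_{s'} .
\]
\end{enumerate}
Return $Y\in\X^t$, the weight $W$ and the current $\Pi$.
\end{algorithm}

Since $T>j$, the recursion has depth at most $t-j$. The number of groups is therefore bounded.

\begin{algorithm}[Conditional extension]\label{alg:cext}
The input also contains an extension $z\in\X^t$ of $x$. Run Algorithm~\ref{alg:ext} with three changes.
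\begin{itemize}
\item In step 1, a uniformly chosen member of the group is \emph{frozen}: it follows $z$. The other members are \emph{free} and are simulated as before. The parameter is still drawn from $\Pi$.
\item In step 4, a uniformly chosen one of the $4\kappa$ calls is replaced by a conditional call from $z_{1:T}$ with the same $z$.
\item The returned path is $Y=z$.
\end{itemize}
\end{algorithm}

\begin{algorithm}[Adaptive SMC and cSMC]\label{alg:smc}
Set $\Pi=\Pi_0$. For $1\le i\le N$ let $X_0^i$ be the empty path and $W_0^i=1$.
\begin{itemize}
\item For $b=1,\dots,m$, and for $i=1,\dots,N$ in turn, draw an ancestor $A_b^i$ with probabilities proportional to $W_{b-1}^1,\dots,W_{b-1}^N$. Call Algorithm~\ref{alg:ext} on $(X_{b-1}^{A_b^i},t_b,\Pi)$ to obtain $(X_b^i,W_b^i)$ and the new $\Pi$.
\item Put
\[
\bar W_b=\frac1N\sum_{i=1}^NW_b^i,\qquad
\hat Z=\prod_{b=1}^m\bar W_b,\qquad
\hat\pi=\sum_{i=1}^N\frac{W_m^i}{N\bar W_m}\,\delta_{X_m^i},
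\]
and output a path drawn from $\hat\pi$.
\end{itemize}
The \emph{conditional} version takes a reference path $x\in\X^n$ and draws independent uniform indices $I_0,\dots,I_m\in\{1,\dots,N\}$. In block $b$, particle $I_b$ has ancestor $I_{b-1}$ and is produced by Algorithm~\ref{alg:cext} with $z=x_{1:t_b}$.
\end{algorithm}

We write $\E$ for the unconditional version and $\E_x$ for the conditional one. The adaptive cSMC kernel is
\[
Pf(x)=\E_x[\hat\pi(f)].
\]
Every sweep starts again from $\Pi_0$, so $P$ is an ordinary Markov kernel on $\X^n$. The proofs also use the version $\E_{x,y}$ with two reference paths. In each block these are given a uniformly chosen pair of distinct indices. In all versions, a group has at most one frozen member.

\section{Conditioning of the extension step}\label{sec:cond}

The reference path influences what is learnt. The next lemma shows that it does so in exactly the way needed for invariance. Let $\xi$ denote the triple consisting of the weight $W$, the returned $\Pi$ and the number of groups used by a call. Write $\E^z$ for expectation under Algorithm~\ref{alg:cext}.

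\begin{lemma}\label{lem:spine}
For every input $(x,t,\Pi)$ with $x\in\X^j$, and every measurable $F\ge0$,
\begin{equation}\label{eq:spine}
\E[W\,F(Y,\xi)]=\int Q_{j,t}(x,dz)\,\E^z[F(z,\xi)].
\end{equation}
In particular $\E[W\,p_t(Y)]=p_j(x)$, whatever $\Pi$ is.
\end{lemma}

\begin{proof}
Given $\theta$, the function $w^\theta_{j,k}$ is the density of $Q_{j,k}(x,\cdot)$ with respect to the law of a free member up to time $k$. Hence, for any function $\Phi\ge0$ of $\theta$ and of the group up to time $k$,
\begin{equation}\label{eq:freeze}
\E[\one_{T=k}\,w^a\,\Phi]=\int Q_{j,k}(x,du)\,\E^{a,u}[\one_{T=k}\,\Phi].
\end{equation}
Here $\E^{a,u}$ means that $\theta\sim\Pi$, that member $a$ follows $u$, and that the others are free.

We use induction on $t-j$ and split the left side of \eqref{eq:spine} according to the value of $T$. On $\{T=t\}$, the weight $W$ times the probability of selecting $a$ equals $w^a/B$. So \eqref{eq:freeze} gives $\int Q_{j,t}(x,dz)\E^z[\one_{T=t}F(z,\xi)]$. This settles the case $t-j=1$.

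On $\{T=k\}$ with $k<t$, the weight $W$ times the probability of selecting $s$ equals $\bar wW_s/(4\kappa)$. Also, $\bar w$ times the probability that $a_s=a$ equals $w^a/B$. The contribution of this event is thus
\[
\frac1{4\kappa B}\sum_{s,a}\E\bigl[\one_{T=k}\,w^a\,W_s\,F(Y_s,\xi)\bigr],
\]
where in term $(s,a)$ the $s$th call is started from $U^a$. The rest of the run depends on that call only through its outputs. By the induction hypothesis we may remove the factor $W_s$, make the call conditional on $z$, and integrate against $Q_{k,t}(U^a,dz)$. By \eqref{eq:freeze} we may then remove $w^a$, freeze member $a$ to $u$, and integrate against $Q_{j,k}(x,du)$. We have $Q_{j,k}Q_{k,t}=Q_{j,t}$, and the average over $(s,a)$ gives the two uniform choices of Algorithm~\ref{alg:cext}. The contribution is therefore $\int Q_{j,t}(x,dz)\E^z[\one_{T=k}F(z,\xi)]$. Summing over $k$ proves \eqref{eq:spine}.
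\end{proof}

Let $\omega$ be the record of a run of Algorithm~\ref{alg:smc}. It consists of all the $(X_b^i,W_b^i)$ and the total number $M$ of groups.

\begin{theorem}\label{thm:rev}
For every model, family and prior as in Section~\ref{sec:def}, and all $\kappa,\ell,N$, we have $\E\hat Z=Z$, and $P$ is reversible with respect to $\pi$. Moreover, for measurable $f,F\ge0$,
\begin{align}
\E[\hat Z\,\hat\pi(f)F(\omega)]&=Z\int\pi(dx)f(x)\,\E_x[F(\omega)],\label{eq:one}\\
\E_x[\hat\pi(f)F(\omega)]&\ge\Bigl(1-\frac1N\Bigr)^m\int\pi(dy)f(y)\,\E_{x,y}\Bigl[\frac Z{\hat Z}F(\omega)\Bigr].\label{eq:two}
\end{align}
\end{theorem}

\begin{proof}
Decompose according to the indices $(j_1,\dots,j_m)$ of the ancestral line of the output. The ancestor draws and the final draw which produce this line contribute the factor
\[
\prod_{b=1}^m\frac{W_b^{j_b}}{N\bar W_b}=\frac1{N^m\hat Z}\prod_{b=1}^mW_b^{j_b}.
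\]
Apply Lemma~\ref{lem:spine} to each of the $m$ calls on the line. This removes the factors $W_b^{j_b}$, makes these calls conditional, and integrates their common path against $Q_{0,n}=Z\pi$.

Starting from the unconditional run and summing over all $N^m$ lines gives \eqref{eq:one}. Starting from the run conditional on $x$, and keeping only the $(N-1)^m$ lines with $j_b\ne I_b$ for every $b$, gives \eqref{eq:two}.

Taking $f=F=1$ in \eqref{eq:one} gives $\E\hat Z=Z$. Taking $F=\hat\pi(f')$ gives $Z\pi(fPf')=\E[\hat Z\hat\pi(f)\hat\pi(f')]$, which is symmetric in $f$ and $f'$.
\end{proof}

\section{Explicit bounds and uniform ergodicity}\label{sec:erg}

In this section and the next, the tolerance $\kappa$ is assumed to satisfy the following conditions.
\begin{itemize}
\item[(A1)] For all $k$ and all $x,x'\in\X^k$, we have $p_k(x)\le\kappa\,p_k(x')$.
\item[(A2)] For all $\theta$, $k$, $x\in\X^{k-1}$ and $v,v'\in\X$, we have $w_k^\theta(x,v)\le\kappa\,w_k^\theta(x,v')$.
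\end{itemize}
Condition (A1) is that of \cite{KS}. It holds for an HMM whose transition densities satisfy $q_k(\cdot\mid x)\le\kappa q_k(\cdot\mid x')$. It also allows models that never forget their first state, such as those of Section~\ref{sec:lower}.

Consider a group started from $x\in\X^j$. We regard its members as defined up to time $t$, although only the part up to $T$ is simulated. If there is a frozen member, we condition on its index and its path. Let $\mathcal G_k$ be generated by $\theta$ and the members up to time $k$, and put
\begin{equation}\label{eq:L}
L_k^a=\prod_{i=j+1}^k\frac{\pi_i}{r_i^\theta}(U^a_i\mid U^a_{1:i-1})
=\frac{w^\theta_{j,k}(U^a)\,p_k(U^a_{1:k})}{p_j(x)} .
\end{equation}
For distinct free members $a$ and $a'$, both $L^a$ and $L^aL^{a'}$ are martingales of mean one.

By (A1) and (A2), the ratio $\pi_i/r_i^\theta$ varies with the new state by a factor of at most $\kappa^2$. Its mean under $r_i^\theta$ is one. Hence, for every member,
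\begin{equation}\label{eq:jump}
\kappa^{-2}\le L^a_k/L^a_{k-1}\le\kappa^2 .
\end{equation}
The stopping rule, (A1) and \eqref{eq:jump} give, for all members $a,a'$,
\begin{equation}\label{eq:window}
L_k^a\le4\kappa^2L_k^{a'}\quad(j\le k<T),\qquad L_T^a\le4\kappa^6L_T^{a'} .
\end{equation}

\begin{lemma}\label{lem:weight}
Under (A1) and (A2), every conditional call satisfies $\E^z[W]\,p_t(z)\le4\kappa\,p_j(x)$.
\end{lemma}

\begin{proof}
Let $\underline p=\inf p_t$. By (A1) it suffices to prove $\E^z[W]\,\underline p\le4p_j(x)$. We use induction on $t-j$. Put $\bar L=B^{-1}\sum_aL_T^a$, so that
\[
p_j(x)\bar L=\frac1B\sum_aw^ap_T(U^a_{1:T}).
\]
A free member has $\E^zL_T^a=1$. By \eqref{eq:window}, the frozen member has $\E^zL^a_T\le4\kappa^6\le B$. Hence $\E^z\bar L\le2$.

If $T=t$, then $W\underline p\le p_j(x)\bar L$. Suppose $T<t$. By Lemma~\ref{lem:spine}, an ordinary call from $U^a_{1:T}$ returns a weight of mean at most $p_T(U^a_{1:T})/\underline p$, whichever $\Pi$ it receives. Averaging over $a_s$ shows that each ordinary call satisfies
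\[
\bar w\,\E^z[W_s\mid\mathcal G_T]\,\underline p\le p_j(x)\bar L .
\]
For the conditional call, the induction hypothesis and (A1) bound the same expression by $4\bar w\,p_T(z_{1:T})\le4\kappa\,p_j(x)\bar L$. There are $4\kappa-1$ ordinary calls and one conditional call. In both cases, therefore, $\E^z[W\mid\mathcal G_T]\,\underline p\le2p_j(x)\bar L$. Taking expectations completes the induction.
\end{proof}

\begin{theorem}\label{thm:erg}
Assume (A1) and (A2). For every prior $\Pi_0$ and every $x\in\X^n$,
\begin{equation}\label{eq:minor}
P(x,\cdot)\ge\Bigl(\frac{N-1}{N+8\kappa^2-2}\Bigr)^m\pi\ge\Bigl(1-\frac{8\kappa^2m}N\Bigr)\pi .
\end{equation}
Consequently $\|P^s(x,\cdot)-\pi\|_{\mathrm{TV}}\le(8\kappa^2m/N)^s$ for all $s\ge1$. For the unconditional algorithm, the law of the output is within $4\kappa^2m/N$ of $\pi$ in total variation, and
\[
\operatorname{Var}(\hat Z/Z)\le\exp(4\kappa^2m/N)-1 .
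\]
\end{theorem}

\begin{proof}
Consider a run with $f\in\{1,2\}$ reference paths. Define
\[
\mu_b=\sum_{i=1}^N\frac{W_b^i}{N\bar W_b}\,p_{t_b}(X_b^i),\qquad
\Gamma_b=\mu_b\prod_{b'=1}^b\bar W_{b'} .
\]
Then $\Gamma_0=Z$, $\Gamma_m=\hat Z$ and
\[
\frac{\Gamma_b}{\Gamma_{b-1}}=\frac1{N\mu_{b-1}}\sum_{i=1}^NW_b^i\,p_{t_b}(X_b^i).
\]
Condition on the first $b-1$ blocks and on the indices of the references. By Lemma~\ref{lem:spine}, each of the $N-f$ ordinary terms of the sum has mean $\mu_{b-1}$. By Lemma~\ref{lem:weight} and (A1), each remaining term has mean at most $4\kappa^2\mu_{b-1}$. Both lemmas hold for every $\Pi$, so the dependence created by the learner does not affect these means. It follows that
\begin{equation}\label{eq:Zbound}
\E_x\hat Z\le Z\Bigl(1+\frac{4\kappa^2-1}N\Bigr)^m,\qquad
\E_{x,y}\hat Z\le Z\Bigl(1+\frac{8\kappa^2-2}N\Bigr)^m .
\end{equation}

The second bound, Jensen's inequality and \eqref{eq:two} give the first inequality in \eqref{eq:minor}. The other follows from Bernoulli's inequality. Since $\pi P=\pi$, the minorisation gives the bound on $P^s$.

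Taking $F=1/\hat Z$ in \eqref{eq:one} shows that the unconditional output has density $\E_x[Z/\hat Z]\ge\exp(-4\kappa^2m/N)$ with respect to $\pi$. Taking $F=\hat Z$ gives $\E\hat Z^2=Z\int\pi(dx)\E_x\hat Z\le Z^2\exp(4\kappa^2m/N)$.
\end{proof}

\section{The cost of adaptation}\label{sec:cost}

By Theorem~\ref{thm:erg}, $N$ need only be proportional to the number of blocks. It remains to bound the number of splits. We first show that, until a proposal is refuted, any one or two of its paths are comparable to draws from the target. Write $\pi(\cdot\mid x)$ for the law of the continuation of $x$ under $\pi$.

\begin{lemma}\label{lem:change}
Assume (A1) and (A2). Fix one or two free members of a group. Let $\tilde\PP$ be the law obtained by drawing these members independently from $\pi(\cdot\mid x)$, independently of $\theta$ and of the other members. Then, for every $E\in\mathcal G_T$,
\[
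\PP(E)\le12\kappa^6\,\tilde\PP(E)^{1/2}.
\]
\end{lemma}

\begin{proof}
There are $B'\ge192\kappa^8$ free members. Let $S_k$ be the average of $L_k^a$ over them. We claim that $\E S_T^{-2}\le8$. Put $\sigma_0=j$ and
\[
\sigma_{i+1}=T\wedge\inf\{k>\sigma_i:|S_k/S_{\sigma_i}-1|>1/2\}.
\]
Say that stage $i$ \emph{fails} if $|S_{\sigma_{i+1}}/S_{\sigma_i}-1|>1/2$. A stage which does not fail ends at $T$.

On $\{\sigma_i<T\}$, applying \eqref{eq:window} at time $\sigma_{i+1}-1$ and then \eqref{eq:jump} gives
\[
L^a_{\sigma_{i+1}}\le\kappa^2\cdot4\kappa^2\cdot\tfrac32S_{\sigma_i}=6\kappa^4S_{\sigma_i}.
\]
The martingales $L^a$ of the free members are orthogonal, so
\[
\operatorname{Var}(S_{\sigma_{i+1}}\mid\mathcal G_{\sigma_i})
\le\frac1{B'^2}\sum_{a\text{ free}}6\kappa^4S_{\sigma_i}L^a_{\sigma_i}
=\frac{6\kappa^4}{B'}S_{\sigma_i}^2 .
\]
By Chebyshev's inequality, each stage fails with conditional probability at most $24\kappa^4/B'\le1/(8\kappa^4)$. By \eqref{eq:jump}, a failing stage divides $S$ by at most $2\kappa^2$. If exactly $i$ stages fail, then $S_T\ge\frac12(2\kappa^2)^{-i}$. Hence
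\[
\E S_T^{-2}\le4\sum_{i\ge0}(4\kappa^4)^i(8\kappa^4)^{-i}=8 .
\]

By \eqref{eq:window}, $\E[(L_T^a)^{-2}]\le128\kappa^{12}$ for each free $a$. The density $V$ of $\tilde\PP$ with respect to $\PP$ on $\mathcal G_T$ is a product of one or two of the $L_T^a$. The Cauchy--Schwarz inequality gives first $\E V^{-1}\le128\kappa^{12}$, and then
\[
\PP(E)^2\le\E[V^{-1}]\,\E[V\one_E]\le128\kappa^{12}\,\tilde\PP(E).\qedhere
\]
\end{proof}

Define
\[
\eta=(96B^2\kappa^7)^{-2},\qquad c_\kappa=\Bigl(\frac{\eta}{960B\kappa^7}\Bigr)^2 .
\]
A split refutes the parameter that was drawn. By itself this is useless when $\Theta$ is large. The next lemma shows that a split usually refutes much more.

\begin{lemma}\label{lem:inf}
Assume (A1) and (A2). Consider a group whose parameter is drawn from $\Pi$, with or without a frozen member, and let $R$ be the set it refutes. Then
\[
\PP\bigl(T<t,\ \Pi(R)\le\eta\bigr)\le\frac1{16\kappa}.
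\]
\end{lemma}

\begin{proof}
For $a\ne a'$ and $\vartheta\in\Theta$, let $\tau_{aa'}(\vartheta)$ be the first time $k\le t$ at which one of $w^\vartheta_{j,k}(U^a)$ and $w^\vartheta_{j,k}(U^{a'})$ exceeds $4\kappa$ times the other. Set it to $\infty$ if there is no such time. Put
\[
F_{aa'}(k)=\Pi\{\vartheta:\tau_{aa'}(\vartheta)\le k\},\qquad
E_{aa'}=\{\tau_{aa'}(\theta)=T,\ F_{aa'}(T)\le\eta\}.
\]
Then $E_{aa'}\in\mathcal G_T$. If $T<t$, some pair has $\tau_{aa'}(\theta)=T$, and every pair has $F_{aa'}(T)\le\Pi(R)$. So the event in the statement lies in the union of the $E_{aa'}$.

Apply Lemma~\ref{lem:change} to the free members among $a$ and $a'$. Under $\tilde\PP$ the pair $(U^a,U^{a'})$ is independent of $\theta$. This remains true when one of the two is frozen. Given the pair, $\tau_{aa'}(\theta)$ therefore has distribution function $F_{aa'}$. Any random variable $\tau$ with distribution function $F$ satisfies $\PP(F(\tau)\le\eta)\le\eta$. Thus $\tilde\PP(E_{aa'})\le\eta$, and $\PP(E_{aa'})\le12\kappa^6\sqrt\eta$. Summing over at most $B^2/2$ pairs gives $6B^2\kappa^6\sqrt\eta=1/(16\kappa)$.
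\end{proof}

Accurate proposals, on the other hand, are rarely refuted. We measure accuracy by
\[
d(\theta)=\sup_{k,x}\mathrm{KL}\bigl(\pi_k(\cdot\mid x)\,\big\|\,r_k^\theta(\cdot\mid x)\bigr),\qquad
d_\infty(\theta)=\sup_{k,x,v}\Bigl|\log\frac{\pi_k(v\mid x)}{r_k^\theta(v\mid x)}\Bigr| .
\]

\begin{lemma}\label{lem:false}
Assume (A1) and (A2). Consider a group with $t-j\le\ell$, and fix $\vartheta\in\Theta$.
\begin{itemize}
\item[(a)] Suppose $d(\vartheta)\le c_\kappa/\ell$, and that the frozen member, if there is one, is drawn from $\pi(\cdot\mid x)$. Then $\PP(\vartheta\in R)\le\eta/(32\kappa)$.
\item[(b)] If $d_\infty(\vartheta)\le1/(2\ell)$, then $\vartheta\notin R$, whatever the paths are.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K_k^a$ be defined by \eqref{eq:L} with $\vartheta$ in place of $\theta$. Let $E_a$ be the event that $K^a_k\notin[1/2,2]$ for some $k\le T$. If no $E_a$ occurs, then by (A1) the $\vartheta$-weights of the members stay within a factor $4\kappa$ of each other, and $\vartheta\notin R$. This proves (b), since $\exp(1/2)<2$.

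For (a), suppose first that $U^a\sim\pi(\cdot\mid x)$. Let $\sigma$ be the exit time of $K^a$ from $[1/2,2]$, capped at $t$. Under this law $1/K^a$ is a martingale of mean one, and $\log K_\sigma^a$ has mean at most $\ell d(\vartheta)\le c_\kappa$. The function $\varphi(v)=\log v-1+1/v$ is nonnegative and exceeds $1/6$ outside $[1/2,2]$. Since $\varphi(K_\sigma^a)$ has mean at most $c_\kappa$, the probability of an exit by time $t$ is at most $6c_\kappa$.

This bounds $\PP(E_a)$ for the frozen member and $\tilde\PP(E_a)$ for a free one. By Lemma~\ref{lem:change},
\[
\PP(\vartheta\in R)\le12B\kappa^6\sqrt{6c_\kappa}\le30B\kappa^6\sqrt{c_\kappa}=\frac\eta{32\kappa}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cost}
Assume (A1) and (A2), and let $\Theta_0\subset\Theta$ satisfy $\Pi_0(\Theta_0)\ge e^{-H}$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $d\le c_\kappa/\ell$ on $\Theta_0$, and Algorithm~\ref{alg:smc} is run without a reference or with one reference drawn from $\pi$.
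\item[(b)] $d_\infty\le1/(2\ell)$ on $\Theta_0$, and it is run with zero, one or two arbitrary references.
\end{itemize}
Then the number $M$ of groups satisfies
\begin{equation}\label{eq:M}
\E M\le2Nm+16\kappa H/\eta ,
\end{equation}
and the expected cost is at most $4BNn+16\kappa B\eta^{-1}\ell H$.
\end{theorem}

\begin{proof}
Number the groups $1,\dots,M$ in order of creation. Group $i$ draws its parameter from $\Pi_{i-1}$ and refutes a set $R_i$. Put $h_i=\Pi_{i-1}(R_i)$ and $\rho=\Pi_0(\cdot\mid\Theta_0)$. The normalising constant of the $i$th update is $1-h_i/2$. By Jensen's inequality,
\[
\prod_{i=1}^M\Bigl(1-\frac{h_i}2\Bigr)=\int\Pi_0(d\vartheta)\,2^{-\sum_i\one_{R_i}(\vartheta)}\ge e^{-H}\,2^{-\sum_i\rho(R_i)} .
\]
Taking logarithms, every run satisfies
\begin{equation}\label{eq:potential}
\sum_{i=1}^Mh_i\le2H+2\sum_{i=1}^M\rho(R_i).
\end{equation}

Let $\mathcal F_{i-1}$ contain everything generated or read before group $i$ draws its parameter. It determines whether $M\ge i$, and if so the input prefix of the group and whether the group has a frozen member. A random reference is read in increasing order of time, and each group stops reading it at a stopping time. So in case (a), given $\mathcal F_{i-1}$, the unread part of the reference has its conditional law under $\pi$. Lemmas~\ref{lem:inf} and~\ref{lem:false} therefore apply conditionally on $\mathcal F_{i-1}$ in both cases. Summing Lemma~\ref{lem:false} over $i$ and integrating against $\rho$ gives
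\[
\E\sum_{i=1}^M\rho(R_i)\le\frac\eta{32\kappa}\E M .
\]

Let $J$ be the number of groups that split. By Lemma~\ref{lem:inf}, the expected number of splits with $h_i\le\eta$ is at most $\E M/(16\kappa)$. The number with $h_i>\eta$ is at most $\eta^{-1}\sum_ih_i$. With \eqref{eq:potential} this gives
\[
\E J\le\frac{\E M}{16\kappa}+\frac{2H}\eta+\frac{\E M}{16\kappa}.
\]
Each split starts $4\kappa$ new groups, so $M=Nm+4\kappa J$. Hence
\[
\E M\le Nm+8\kappa H/\eta+\tfrac12\E M .
\]
Since $M$ is bounded, \eqref{eq:M} follows. Finally, a group costs at most $B\ell$, and $\ell m\le2n$.
\end{proof}

Shorter blocks require more particles, while longer blocks make each split more expensive. Balancing the two terms gives the main result. Below, $C_\kappa$ denotes a constant bounded by a polynomial in $\kappa$, whose value may change from line to line.

\begin{corollary}\label{cor:main}
Assume (A1) and (A2), and suppose that
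\begin{equation}\label{eq:mass}
\Pi_0\{\theta:d(\theta)\le D/n\}\ge e^{-H}.
\end{equation}
For $0<\varepsilon\le1$, put
\[
\nu=1+D+\sqrt{\varepsilon H},\qquad
\ell=\max\{1,\lfloor c_\kappa n/\nu\rfloor\},\qquad
N=\lceil8\kappa^2m/\varepsilon\rceil .
\]
Then $P(x,\cdot)\ge(1-\varepsilon)\pi$ for every $x$. The unconditional output is within $\varepsilon$ of $\pi$ in total variation, and $\operatorname{Var}(\hat Z/Z)\le\varepsilon$. The expected cost of the unconditional run, and of a sweep with reference drawn from $\pi$, is at most
\[
C_\kappa\,n\min\Bigl\{\frac n\varepsilon,\ \frac{1+D}\varepsilon+\sqrt{\frac H\varepsilon}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The statements on accuracy follow from Theorem~\ref{thm:erg} and $\exp(\varepsilon/2)-1\le\varepsilon$. The claimed cost is $C_\kappa n\min\{n,\nu\}/\varepsilon$.

If $\nu>c_\kappa n$, then $\ell=1$ and no group splits. The cost is $BNn\le C_\kappa n^2/\varepsilon$, and $n\le\min\{n,\nu\}/c_\kappa$.

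If $\nu\le c_\kappa n$, then $D/n\le c_\kappa/\ell$, so Theorem~\ref{thm:cost}(a) applies. We have $m\le2n/\ell\le4\nu/c_\kappa$, and hence $Nn\le C_\kappa n\nu/\varepsilon$. Also $H\le\nu^2/\varepsilon$, and hence $\ell H\le n\nu/\varepsilon$.
\end{proof}

When the family contains uniformly accurate proposals, the budget can be fixed in advance, as it is for ordinary cSMC.

\begin{corollary}\label{cor:cap}
Assume (A1) and (A2), and suppose that $\Pi_0\{\theta:d_\infty(\theta)\le1/(2n)\}\ge e^{-H}$. This holds with $H=\log|\Theta|$ for the uniform prior on a finite family containing the optimal proposal. Then a truncated version of Algorithm~\ref{alg:smc} defines a $\pi$-reversible kernel $P'$ with $P'(x,\cdot)\ge\pi/2$ for every $x$. Its cost never exceeds $C_\kappa n(1+\sqrt H)$.
\end{corollary}

\begin{proof}
Take $\ell=\lceil n/(1+\sqrt H)\rceil$ and $N=32\kappa^2m$. If $\ell=1$, then $n\le1+\sqrt H$, no group splits, and $P'=P$ has the stated properties.

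Otherwise, let $M_0$ be eight times the right side of \eqref{eq:M}. Define $P'$ by abandoning the sweep, and returning the reference, as soon as it would need more than $M_0$ groups. Since $m\le2+\sqrt H$ and $\ell H\le2n\sqrt H$, the cost is at most $B\ell M_0\le C_\kappa n(1+\sqrt H)$.

Identity \eqref{eq:one} with $F=\one_{M\le M_0}\hat\pi(f')$ shows that the completed sweeps contribute a symmetric term to $\pi(fP'f')$. The abandoned sweeps contribute a diagonal term. So $P'$ is reversible.

By Theorem~\ref{thm:cost}(b), $\PP_{x,y}(M\le M_0)\ge7/8$ for all $x,y$. The Cauchy--Schwarz inequality gives
\[
\E_{x,y}\bigl[\one_{M\le M_0}/\hat Z\bigr]\ge(7/8)^2\big/\,\E_{x,y}\hat Z .
\]
With \eqref{eq:two} and \eqref{eq:Zbound} we obtain $P'(x,\cdot)\ge(7/8)^2(3/4)\pi\ge\pi/2$.
\end{proof}

\begin{remark}[Parametric families]
Let $\Pi_0$ be uniform on $[0,1]^p$. Suppose that $|\log r_k^\theta-\log r_k^{\theta'}|\le\Lambda\|\theta-\theta'\|_\infty$ with $\Lambda\ge1$, and that $d(\theta^*)\le D/n$ for some $\theta^*$. The ball of radius $1/(2\Lambda n)$ about $\theta^*$ has mass at least $(2\Lambda n)^{-p}$, and $d\le(D+1/2)/n$ on it. Under (A1) and (A2), and at fixed $\varepsilon$, Corollary~\ref{cor:main} gives a cost of order
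\[
n\bigl(1+D+\sqrt{p\log(2\Lambda n)}\bigr).
\]
If $r^{\theta^*}$ is the optimal proposal, Corollary~\ref{cor:cap} applies with $H=p\log(2\Lambda n)$.
\end{remark}

\begin{remark}[Finite state spaces]\label{rem:finite}
If $\X$ is finite, (A2) can be enforced. At any prefix where $w_k^\theta$ varies by more than a factor $\kappa$, replace $r_k^\theta$ by the density proportional to $g_k$. This takes $|\X|$ evaluations of $g_k$ per transition. Under (A1) it leaves the optimal proposal unchanged, because $g_k/\pi_k=p_{k-1}/p_k$.
\end{remark}

\section{Lower bound}\label{sec:lower}

A \emph{sequential algorithm} knows the proposal family and keeps a set of prefixes, which at first contains only the empty one. In one transition it chooses a stored prefix $x_{1:k-1}$ and any state $x_k$. It then learns $g_k(x_{1:k})$ and stores $x_{1:k}$. Its choices may be random and may depend on everything it has seen. All other computation is free, and its output need not be a stored path. Examples are Algorithm~\ref{alg:smc}, ordinary SMC, iterated cSMC from a fixed initial path, and the backtracking walk of \cite{SJ}.

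\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $n\ge2$, $D\ge0$ and $H\ge1$ there are a finite state space, a proposal family with $\log|\Theta|\le H$, and a finite set of models such that:
\begin{itemize}
\item[(i)] each model satisfies (A1) and (A2) with $\kappa=4$, and has $\min_\theta d(\theta)\le D/n$;
\item[(ii)] a sequential algorithm whose output law is within $1/40$ of $\pi$ in total variation, on every model of the set, has expected cost at least
\[
c\,n\min\{n,D+\sqrt H\}
\]
on one of them.
\end{itemize}
The bound in (ii) also holds for an algorithm which, on every model of the set, estimates $Z$ to relative error $1/10$ with probability at least $3/4$.
\end{theorem}

With the uniform prior these models satisfy \eqref{eq:mass}. Corollary~\ref{cor:main} with $\varepsilon=1/400$ solves both tasks, so its order in $n$, $D$ and $H$ is optimal. Six steps of the kernel $P'$ solve the first task when $D=0$, so for $1\le H\le n^2$ the order in Corollary~\ref{cor:cap} is optimal too.

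\begin{proof}
\emph{The models.} Choose an integer $1\le r\le n-1$ and numbers $0<\gamma\le1/3$ and $0<u\le1/100$, with $\gamma r\ge1$. Choose an even integer $K\ge10^3r/u^2$. Let $\X=\{1,\dots,K\}$ and let every $q_k$ be uniform. Inside $\{2,\dots,n\}$ take $r$ consecutive intervals $[s_j,e_j]$, each containing $\lambda=\lfloor(n-1)/r\rfloor$ times. For an array of signs $\sigma=(\sigma_j(v))_{j\le r,\,v\le K}$, set
\[
G_{e_j}(x_{1:e_j})=1+\gamma\,\sigma_j(x_{s_j})\qquad\text{if $x_1$ is odd}.
\]
All other values of the potentials are one. With $\bar\sigma_j=K^{-1}\sum_v\sigma_j(v)$ and $\zeta=\prod_{j\le r}(1+\gamma\bar\sigma_j)$, we have
\[
Z=\frac{1+\zeta}2,\qquad\pi(x_1\text{ odd})=\frac\zeta{1+\zeta}.
\]

Put $\delta=1/(2\gamma r)\le1/2$. For $h\in\{0,1\}$, let $\PP_h$ make the signs independent with mean $h\delta$. Call $\sigma$ \emph{$h$-admissible} if
\[
\max_{j\le r}\Bigl|\prod_{i\le j}\frac{1+\gamma\bar\sigma_i}{1+h/(2r)}-1\Bigr|\le u .
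\]
Under $\PP_h$ these products form a martingale of mean one, with variance at most $(1+\gamma^2/K)^r-1\le r/K$. By Doob's inequality, $\sigma$ is $h$-admissible with probability at least $1-10^{-3}$. Our models are those given by the $0$-admissible and the $1$-admissible arrays.

We have $3/2\le(1+1/(2r))^r\le\exp(1/2)$. So every tail product $\prod_{i>j}(1+\gamma\bar\sigma_i)$ of an admissible array lies in $[0.98,1.69]$. For $k\ge1$, $p_k$ is either one, or a tail product multiplied by at most one factor in $[2/3,4/3]$. Hence (A1) holds with $\kappa=4$. Moreover
\begin{equation}\label{eq:gap}
\begin{array}{lll}
\pi(x_1\text{ odd})\le0.503,&Z\le1.005&\text{if $\sigma$ is $0$-admissible},\\
\pi(x_1\text{ odd})\ge0.597,&Z\ge1.242&\text{if $\sigma$ is $1$-admissible}.
\end{array}
\end{equation}

\emph{The cost of separating them.} Suppose that an algorithm solves one of the two tasks with expected cost at most $C$ on every model. For sampling, let $F$ be the event that the first state of the output is odd. For estimation, let $F$ be the event that the output exceeds $1.11$. In both cases \eqref{eq:gap} gives
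\begin{equation}\label{eq:sep}
\PP_1(F)-\PP_0(F)\ge0.04 .
\end{equation}

A transition reveals at most one entry of $\sigma$. To see $\sigma_j(v)$, the algorithm must store prefixes of all the lengths $s_j,\dots,e_j$ with $x_{s_j}=v$. These sets of prefixes are disjoint for different $(j,v)$. So the cost is at least $\lambda$ times the number of distinct entries seen. Put $k_0=10^{-4}\delta^{-2}$. By Markov's inequality, the $\PP_0$-probability that the algorithm fails to stop having seen at most $k_0$ entries is at most $10^{-3}+C/(\lambda k_0)$.

Under $\PP_h$, the entries in their order of discovery are independent signs of mean $h\delta$. The divergence of one sign under $\PP_1$ from one sign under $\PP_0$ is at most $\delta^2$. By Pinsker's inequality, the first $\lfloor k_0\rfloor$ signs can be coupled so that they differ with probability at most $(k_0\delta^2/2)^{1/2}\le0.008$. Use this coupling, and the same internal randomness, for the two runs. Then
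\[
\PP_1(F)-\PP_0(F)\le0.009+\frac C{\lambda k_0}.
\]
Together with \eqref{eq:sep} and $\lambda r\ge n/4$, this gives
\begin{equation}\label{eq:lower}
C\ge0.03\,\lambda k_0\ge3\cdot10^{-6}\,\gamma^2rn .
\end{equation}

\emph{Choice of the family.} Suppose first that $\min\{n,D+\sqrt H\}\ge10^5$.

If $\sqrt H\ge D$, take
\[
\gamma=1/3,\qquad u=1/100,\qquad r=\min\{n-1,\lfloor(H/10^7)^{1/2}\rfloor\},\qquad K=10^7r .
\]
Then $\gamma r\ge1$. Let the family consist of the optimal proposals of all the models. Then $\log|\Theta|\le rK\log2\le H$, and $\min_\theta d(\theta)=0$ for each model. Every proposal density and every $g_k$ varies with the new state by a factor of at most two, so (A2) holds with $\kappa=4$. The bound \eqref{eq:lower} is of order $n\min\{n,\sqrt H\}$.

If $D>\sqrt H$, take $r=n-1$ and $\gamma=\frac13\min\{1,\sqrt{D/n}\}$. Again $\gamma r\ge1$. Let $\Theta=\{0,1\}$. Proposal $h$ draws $x_1$ with relative weight $(1+h/(2r))^r$ on odd states and one on even states. It draws all later states uniformly. Condition (A2) holds as before. For $k\ge2$, the one-step divergence is at most the corresponding $\chi^2$ divergence, which is at most $\gamma^2/(1-\gamma)^2\le D/n$. For $k=1$ and an $h$-admissible array, the divergence from proposal $h$ tends to zero with $u$, uniformly in the array. We choose $u$ so that it is at most $D/n$, and then choose $K$. The bound \eqref{eq:lower} is of order $n\min\{n,D\}$.

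Finally, if $\min\{n,D+\sqrt H\}<10^5$, a bound of order $n$ suffices. Take $\X=\{1,2\}$, uniform $q_k$, and two models indexed by $h\in\{0,1\}$. Their potentials equal one, except that $G_n=1+h/2$ when $x_1$ is odd. Let the family consist of their two optimal proposals. Then (i) and \eqref{eq:sep} hold. The runs on the two models agree until the first transition at time $n$. Such a transition must therefore occur with probability at least $0.04$, and reaching it costs $n$.
\end{proof}

\section{Discussion}\label{sec:disc}

The particle system of cSMC can be used to adapt the proposals, as suggested in \cite{KS}, with no loss of exactness. Under (A1) and (A2), the number of particles needed per time step is then governed by the approximation error $D$ of the family and by the square root of its complexity $H$.

We first compare this with the fixed-proposal results. For $\ell=1$, Theorem~\ref{thm:erg} gives the order $n/N$ found in \cite{KS,ALV,LDM}. Corollary~\ref{cor:main} never does worse than this order, and it is subquadratic whenever $D=o(n)$ and $H=o(n^2)$. Our (A1) is the same as in \cite{KS}. Our (A2) is two-sided, whereas \cite{KS} bounds the potentials only from above. We use the lower bound in \eqref{eq:jump}. It prevents a proposal from failing in a region which neither the target nor any other proposal visits. For strongly mixing Markov models with tractable densities, backward sampling \cite{KLSV} already mixes in near-linear time without a proposal family. In that setting the gain here concerns the likelihood estimate.

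We next compare with \cite{GMR}. In our notation their assumption is $R^{-1}\le p_k\le R$ for all $k$. This implies (A1) with any $\kappa\ge R^2$, but it also fixes the scale of $p_k$ at every time. For an HMM, it amounts to knowing the likelihood of each remaining stretch of data up to a constant. We avoid this by comparing only particles at the same time. For targets of full support, Corollary~\ref{cor:cap} and Remark~\ref{rem:finite} recover their upper bound without the factors of $\log\log|\mathcal F|$. Our results also give exact invariance and unbiased likelihood estimates, and they cover infinite and misspecified families. The algorithm needs one draw per group from the distribution proportional to
\[
\Pi_0(d\theta)\,2^{-\#\{\text{groups that refute }\theta\}},
\]
and no other search over $\Theta$. Theorem~\ref{thm:lower} shows that the rate $n\sqrt H$ is sharp for sequential algorithms. It does not settle Problem~1.4 of \cite{GMR}, where any prefix can be queried at unit cost.

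Several limits remain. Drawing from the distribution above may be hard for a general family, and that work is not part of our cost. The constants have not been optimised and are far too large to guide tuning in practice. The algorithm needs $\kappa$, and the block length is chosen using $D$ and $H$. A block length that is too large leaves Theorems~\ref{thm:rev} and~\ref{thm:erg} intact, but the cost bound is then lost. For a misspecified family we bound the cost of a sweep only in equilibrium. It would be useful to choose the block length automatically, and to replace the worst-case divergence $d(\theta)$ by its average under $\pi$.

\begin{thebibliography}{99}

\bibitem{ADH} C.~Andrieu, A.~Doucet and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72:269--342, 2010.

\bibitem{ALV} C.~Andrieu, A.~Lee and M.~Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24:842--872, 2018.

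\bibitem{CDG} F.~C\'erou, P.~Del Moral and A.~Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47:629--649, 2011.

\bibitem{CS} N.~Chopin and S.~S.~Singh. On particle Gibbs sampling. \emph{Bernoulli}, 21:1855--1883, 2015.

\bibitem{CMO} J.~Cornebise, E.~Moulines and J.~Olsson. Adaptive sequential Monte Carlo by means of mixture of experts. arXiv:1108.2836, 2011.

\bibitem{DKP} P.~Del Moral, R.~Kohn and F.~Patras. On particle Gibbs Markov chain Monte Carlo models. arXiv:1404.5733, 2014.

\bibitem{GMR} N.~Golowich, A.~Moitra and D.~Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.

\bibitem{Gr} P.~Grassberger. Pruned-enriched Rosenbluth method: simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Phys. Rev. E}, 56:3682--3693, 1997.

\bibitem{GGT} S.~Gu, Z.~Ghahramani and R.~E.~Turner. Neural adaptive sequential Monte Carlo. In \emph{Advances in Neural Information Processing Systems}, 2015.

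\bibitem{GJL} P.~Guarniero, A.~M.~Johansen and A.~Lee. The iterated auxiliary particle filter. \emph{J. Amer. Statist. Assoc.}, 112:1636--1647, 2017.

\bibitem{HBDD} J.~Heng, A.~N.~Bishop, G.~Deligiannidis and A.~Doucet. Controlled sequential Monte Carlo. \emph{Ann. Statist.}, 48:2904--2929, 2020.

\bibitem{HR} J.~H.~Huggins and D.~M.~Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. \emph{Bernoulli}, 25:584--622, 2019.

\bibitem{KLSV} J.~Karjalainen, A.~Lee, S.~S.~Singh and M.~Vihola. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572, 2023.

\bibitem{KS} B.~Kuhlenschmidt and S.~S.~Singh. Stability of conditional Sequential Monte Carlo. arXiv:1806.06520, 2018.

\bibitem{LDM} F.~Lindsten, R.~Douc and E.~Moulines. Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Statist.}, 42:775--797, 2015.

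\bibitem{LW} N.~Littlestone and M.~K.~Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.}, 108:212--261, 1994.

\bibitem{NLB} C.~A.~Naesseth, F.~Lindsten and D.~Blei. Markovian score climbing: variational inference with $\mathrm{KL}(p\|q)$. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{NLS} C.~A.~Naesseth, F.~Lindsten and T.~B.~Sch\"on. Nested sequential Monte Carlo methods. In \emph{International Conference on Machine Learning}, 2015.

\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}, 82:93--133, 1989.

\bibitem{Th} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25:285--294, 1933.

\end{thebibliography}

\end{document}
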